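# Tight Delay Limits of Static Size-Aware Caching in Multi-Cell Cooperative FIFO Networks with Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative caching model of Sun, Chen and Liu, each of $K$ base stations (BSs) is a FIFO queue, content sizes are independent exponential variables, and delivery from the core network is $k_3$ times slower than local delivery. We determine how far their optimal size-blind delay can be reduced by any static scheme that uses the realized sizes, splits contents, or codes across contents. We assume that popularities are independent of sizes and are $o(1/\ln 2K)$, and that every cache holds $\omega(\ln 2K)$ average contents. The results hold with high probability and up to vanishing errors. No scheme enlarges the stability region. At loads up to any fixed $\rho<1$, we find the exact largest factor by which the delay can be reduced, both for whole-content placements and for arbitrary schemes. As $\rho\to1$ and then $k_3\to\infty$, these factors behave as $(2k_3^2/3)^{1/3}$ and $0.473k_3$. They are attained by favoring *large* contents. In contrast, for fixed $K$, local caching by popularity-to-size ratio gains nothing over the size-blind optimum.

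## I. Introduction

Caching at BSs shortens the service of a request, and thereby the wait of every request behind it. Sun, Chen and Liu [1] bring this effect into cooperative caching by modeling each BS as a queue with three delivery routes. They derive a delay formula and give a greedy algorithm with a $1/2$ guarantee under a matroid constraint, which counts the contents in each cache. They report further gains from two size-aware rules, local greedy caching (LGC) and heuristic greedy caching (HGC), which divide the value of a content by its size.

Their formula, however, assumes that the sizes on every route are exponential with the same mean. This is appropriate when the placement ignores sizes, which is the case validated by simulation in [1]. A rule that keeps small contents sends the large ones over the slowest route. Hence the formula does not tell us how much can really be gained from sizes.

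Several works treat neighboring questions. The authors of [2] show that coded placement is a convex problem when link delays are fixed. The work in [3] obtains a $1-1/e$ guarantee for queueing networks with equal-sized contents. In [4], partial caching is optimized heuristically against an M/G/1 latency bound. The authors of [5] give conditions for uncoded storage to be optimal in a round-trip-time model. The conflict between request hit ratio and byte hit ratio is well known [6], [7], and size thresholds are used in task assignment to reduce the second moment of service times [8]. To our knowledge, no earlier work gives a tight bound on the queueing delay that a cache network can save by knowing the sizes.

In this paper, we give such a bound for static storage, FIFO service and independent exponential sizes, when individual popularities are small and caches are large. The benchmark is the *exact optimum* of the matroid problem in [1], and the competing schemes have no computational restriction. We first construct single-cell examples that beat this optimum by explicit load-dependent factors. We then prove that, with high probability, no network and no storage code does better. The main step shows that one placement obeying the matroid constraint can match the byte hit ratios of any scheme in all cells at once, with an error that depends on $K$ only through $\sqrt{\ln 2K}$. Finally, we show that for fixed $K$ the gain of LGC disappears once service times reflect the actual sizes.

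## II. System Model

This section recalls the model of [1] and enlarges its class of storage schemes.

### A. Network Architecture

There are $K$ BSs, connected to each other and to a core network. BS $k$ has storage capacity $C_k>0$. A bit takes $1$, $k_2$ or $k_3$ units of time when it comes from the local cache (Route 1), another BS (Route 2) or the core (Route 3). We write $\kappa=k_3$ and assume $1\le k_2\le\kappa$ and $\kappa>1$.

### B. Content Characteristics

*1) Content Popularity:* There are $F$ contents. A request at BS $k$ is for content $f$ with probability $P_{k,f}$, where $\sum_fP_{k,f}=1$. The popularities are otherwise arbitrary. We define

$$\eta=\max\Big\{\max_{k,f}P_{k,f},\ \max_k\frac1{C_k}\Big\},\qquad \xi=\sqrt{\eta\ln 2K},$$

and study the regime $\xi\to0$. It includes Zipf popularities with exponent at most one in each cell, when $K$ and the cache ratios are fixed and $F\to\infty$.

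*2) Content Size:* We take the mean size as the unit. The sizes $S_f$ are independent exponential variables of mean one. They are drawn once, after the popularities and capacities are fixed and before the caches are filled. Given the sizes, the contents $W_f$ are independent with entropies $H(W_f)=S_f$. Rounding to whole bits is ignored.

### C. Traffic Characteristics

*1) User Request:* Requests reach BS $k$ as a Poisson process of rate $\lambda_k$, choose contents independently, and are served in FIFO order.

*2) Service Mechanism:* A *storage scheme* may depend on all the sizes. It permanently stores at BS $k$ a function $Z_k$ of the library with $H(Z_k)\le C_k$. On a request for $f$, BS $k$ receives a message of length $\ell_2$ computed from $Z=(Z_1,\dots,Z_K)$, and a message of length $\ell_3$ from the core. The lengths depend on $(k,f)$. The BS must recover $W_f$ from these messages and $Z_k$.

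*3) Service Time:* The request occupies the BS for

$$t_{k,f}=S_f+(k_2-1)\ell_2+(\kappa-1)\ell_3. \tag{1}$$

For a *whole-content placement*, as in [1], this gives $t_{k,f}=S_fc_{k,f}$, where $c_{k,f}\in\{1,k_2,\kappa\}$ is the factor of the route used.

## III. Delay Analysis and Problem Formulation

In this section, we separate the actual delay from the formula of [1], remove coding from the problem, and define the benchmark.

### A. Actual and Nominal Delay

Given the sizes, let

$$m_k=\sum_fP_{k,f}t_{k,f},\qquad v_k=\frac12\sum_fP_{k,f}t_{k,f}^2 .$$

The load of BS $k$ is $\lambda_km_k$. If it is below one, the Pollaczek–Khinchine formula gives the *actual delay*

$$T_k=m_k+\frac{\lambda_kv_k}{1-\lambda_km_k},\qquad T=\frac{\sum_k\lambda_kT_k}{\sum_k\lambda_k}. \tag{2}$$

Otherwise $T_k=\infty$. For a whole-content placement, Proposition 1 of [1] is (2) with $m_k,v_k$ replaced by

$$m_k^0=\sum_fP_{k,f}c_{k,f},\qquad v_k^0=\sum_fP_{k,f}c_{k,f}^2 .$$

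We call the resulting values $T_k^0$ and $T^0$ the *nominal delays*.

### B. Reduction to Split Placements

A *split placement* is a matrix $x\in[0,1]^{K\times F}$ with $\sum_fS_fx_{k,f}\le C_k$ for all $k$. View content $f$ as a circle of circumference one, and give the BSs consecutive arcs of lengths $x_{1,f},\dots,x_{K,f}$. The fraction stored somewhere is then $y_f=\min\{1,\sum_kx_{k,f}\}$.

At BS $k$, the three routes carry fractions $x_{k,f}$, $y_f-x_{k,f}$ and $1-y_f$ of the content. The mean route factor and the mean squared route factor are

$$\begin{aligned}c_{k,f}&=\kappa-(\kappa-k_2)y_f-(k_2-1)x_{k,f},\\ q_{k,f}&=\kappa^2-(\kappa^2-k_2^2)y_f-(k_2^2-1)x_{k,f},\end{aligned} \tag{3}$$

and $t_{k,f}=S_fc_{k,f}$. Put

$$\psi(z)=(\kappa+1)z-\kappa .$$

Since $z^2\le\psi(z)$ on $[1,\kappa]$, we have $q_{k,f}\le\psi(c_{k,f})$. Whole-content placements are the binary matrices $x$, and for them $q_{k,f}=c_{k,f}^2$.

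**Proposition 1.** *For any sizes and any storage scheme, there is a split placement in which no service time $t_{k,f}$ is larger.*

*Proof.* Let $I_{k,f}=I(W_f;Z_k)$ and $I_f=I(W_f;Z)$. Recovery of $W_f$ requires $\ell_2+\ell_3\ge S_f-I_{k,f}$ and $\ell_3\ge S_f-I_f$. By (1),

$$t_{k,f}\ge S_f+(k_2-1)(S_f-I_{k,f})+(\kappa-k_2)(S_f-I_f).$$

It therefore suffices to find $x$ with $S_fx_{k,f}\ge I_{k,f}$ and $S_fy_f\ge I_f$.

By independence, $\sum_{f\in A}I(W_f;Y)\le I(W_A;Y)$ for every set $A$ and every variable $Y$. In particular, BS $k$ has room to give space $I_{k,f}$ to each $f$. Now take $A=\{f:\sum_kI_{k,f}\ge I_f\}$. Then

$$\sum_{f\notin A}I_f\le I(W_{A^c};Z\mid W_A)\le\sum_kH(Z_k\mid W_A)\le\sum_k\Big(C_k-\sum_{f\in A}I_{k,f}\Big).$$

Subtracting $\sum_k\sum_{f\notin A}I_{k,f}$ shows that the total deficit $\sum_{f\notin A}(I_f-\sum_kI_{k,f})$ is at most the total free space. Distribute the deficits over the free space arbitrarily. Each $f\notin A$ then has total space $I_f\le S_f$, so the resulting matrix lies in $[0,1]^{K\times F}$ and has both required properties. ∎

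### C. Optimization Problem

Each $t_{k,f}$ is convex in $x$, and (2) is convex and nondecreasing in the service times. By Proposition 1, minimizing $T$ over all storage schemes is thus a convex program in $x$.

Our benchmark is the matroid problem of [1]. A *slot placement* is a binary matrix with $\sum_fx_{k,f}\le C_k$ for all $k$, so that each content is charged the mean size. Define

$$T^0_*=\min\{T^0:\ x\text{ is a slot placement}\}.$$

A minimizer can be chosen without seeing the sizes. Its moments $m_k,v_k$ then have means $m_k^0,v_k^0$ and variances $O(\eta)$, and its occupied storage has mean and variance at most $C_k$. For this reason we call $T^0_*$ the *size-blind optimum*. We ask how large $T^0_*/T$ can be.

## IV. Limits of Size-Aware Caching

We first construct two rules for a single cell. We then show that their gains cannot be exceeded in any network with small $\xi$, and finally turn to LGC.

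### A. A Special Case

Let $K=1$ and let $S$ be exponential with mean one. A rule assigns a route factor $c(S)\in[1,\kappa]$ to a content of size $S$, by storing the fraction $(\kappa-c(S))/(\kappa-1)$ of it. Write $m=\mathbb E[Sc]$ and $v=\frac12\mathbb E[S^2c^2]$.

The *threshold rule* stores exactly the contents of size at least $s$. Its moments are

$$\begin{aligned}m_{\rm th}(s)&=\kappa-(\kappa-1)(1+s)e^{-s},\\ v_{\rm th}(s)&=\kappa^2-(\kappa^2-1)(1+s+s^2/2)e^{-s}.\end{aligned}$$

The *leveling rule* makes the service time the point of $[S,\kappa S]$ nearest to a level $a$. This time exceeds $z$ with probability $e^{-z/\kappa}$ for $z<a$ and $e^{-z}$ for $z\ge a$. Hence

$$\begin{aligned}m_{\rm lv}(a)&=e^{-a}+\kappa(1-e^{-a/\kappa}),\\ v_{\rm lv}(a)&=(1+a)e^{-a}+\kappa^2\big(1-(1+a/\kappa)e^{-a/\kappa}\big).\end{aligned}$$

For $0<\rho\le1$, define

$$R_\rho(m,v)=\frac{(1-\rho)m^2+\rho\,\psi(m)}{(1-\rho)m^2+\rho\,v},$$

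$$G_{\rm wh}(\rho)=\sup_{s\ge0}R_\rho\big(m_{\rm th}(s),v_{\rm th}(s)\big),\qquad G_{\rm all}(\rho)=\sup_{a\ge0}R_\rho\big(m_{\rm lv}(a),v_{\rm lv}(a)\big). \tag{4}$$

Both are at least one, as the parameter value zero shows.

**Theorem 1.** *Fix $\kappa>1$, $\rho\in(0,1)$ and $\varepsilon>0$. There is a sequence of single-cell networks with $\xi\to0$ in which, with probability tending to one, a split placement has load at most $\rho$ and $T^0_*/T\ge G_{\rm all}(\rho)-\varepsilon$. The same statement holds for whole-content placements with $G_{\rm wh}(\rho)$.*

*Proof.* Choose a positive parameter that comes within $\varepsilon/2$ of the relevant supremum. Let $m\in(1,\kappa)$ and $v$ be the moments of that rule. Its mean storage per content is $\phi=(\kappa-m)/(\kappa-1)$. Set

$$P_{1,f}=1/F,\qquad C_1=\phi F+F^{2/3},\qquad \lambda_1=\rho'/m,$$

where $\rho'<\rho$. By Chebyshev's inequality, the rule fits in the cache with probability tending to one, and $(m_1,v_1)\to(m,v)$ in probability.

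The best slot placement stores any $\lfloor C_1\rfloor$ contents. It has $m_1^0\to m$ and $v_1^0\to\kappa^2-(\kappa^2-1)\phi=\psi(m)$. By (2), $T^0_*/T\to R_{\rho'}(m,v)$. It remains to take $\rho'$ close to $\rho$. ∎

**Heavy traffic.** Since $R_\rho\to R_1$ uniformly on $[1,\kappa]\times[1,\kappa^2]$, the limits of (4) as $\rho\to1$ are the maxima of $\psi(m)/v$.

Along the threshold rule, $dv=(s/2)\,d\psi$. So the derivative of $\psi/v$ has the sign of $v-s\psi/2$, whose own derivative is $-\psi/2\le-1/2$. The maximum is at the unique zero, which gives

$$G_{\rm wh}(1)=\frac2s,\qquad\text{where } s>0,\quad e^{s}\,\frac{2-s}{2+s}=1-\frac1{\kappa^2}. \tag{5}$$

Along the leveling rule, $dv=a\,d\psi/(\kappa+1)$, and the same argument gives

$$G_{\rm all}(1)=\frac{\kappa+1}a,\qquad\text{where } a>0,\quad e^{-a}+\kappa^2(1-e^{-a/\kappa})=\frac{a\kappa^2}{\kappa+1}. \tag{6}$$

As $\kappa\to\infty$, (5) yields $s^3\sim12/\kappa^2$, so $G_{\rm wh}(1)\sim(2\kappa^2/3)^{1/3}$. Equation (6) tends to $e^{-a}=a^2/2-a$, whose positive root is $a\approx2.114$. Thus $G_{\rm all}(1)/\kappa$ tends to approximately $0.473$.

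### B. The General Case

The first lemma says that the *byte* hit ratios of any split placement can be matched by the *request* hit ratios of a slot placement. For fixed $K$, this is in the spirit of the law of large numbers for random sets [9]. The difficulty is to control all $2K$ ratios, for all placements at once, when $K$ is large.

We use the Sudakov–Fernique inequality [10]: if two continuous centered Gaussian processes on a compact index set satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Lemma 1.** *Let $\xi\le1/3$. There is a function $\Delta\ge0$ of the sizes, with $\mathbb E\Delta\le52\xi$, such that for every split placement $x$ some slot placement $x^0$ satisfies, for all $k$,*

$$\sum_fP_{k,f}x^0_{k,f}\ge\sum_fP_{k,f}S_fx_{k,f}-\Delta,\qquad \sum_fP_{k,f}y^0_f\ge\sum_fP_{k,f}S_fy_f-\Delta .$$

*Proof. Step 1: duality.* For a size vector $s$, consider the matrices $x\in[0,1]^{K\times F}$ with $\sum_fs_fx_{k,f}\le C_k$ for all $k$. Let $Q(s)\subset\mathbb R^{2K}$ consist of the vectors that are coordinatewise at most

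$$\Big(\sum_fP_{k,f}s_fx_{k,f},\ \sum_fP_{k,f}s_fy_f\Big)_{k\le K}$$

for some such $x$. This set is closed and downward closed. It is convex because $y_f$ is concave in $x$.

Take weights $\alpha,\beta\ge0$ with $\sum_k(\alpha_k+\beta_k)\le1$, and put $b_f=\sum_k\beta_kP_{k,f}$. By linear programming duality, the maximum over $Q(s)$ of the linear function with these weights is

$$\min_{\theta\ge0}\Big[\sum_k\theta_kC_k+\sum_fs_fg_f\Big],$$

where

$$g_f=\max_{u\in[0,1]^K}\Big[b_f\min\Big\{1,\sum_ku_k\Big\}+\sum_k(\alpha_kP_{k,f}-\theta_k)u_k\Big].$$

Hence the maximum over $Q(S)$ exceeds the maximum over $Q(\mathbf 1)$ by at most

$$\Delta_0=\sup_{\alpha,\beta,\theta}\sum_f(S_f-1)g_f\ \ge0 .$$

By the separating hyperplane theorem,

$$Q(S)-\Delta_0\mathbf 1\subseteq Q(\mathbf 1). \tag{7}$$

*Step 2: the form of $g_f$.* Fix $f$ and put $d_k=\alpha_kP_{k,f}-\theta_k$. If some $d_k\ge0$, then $g_f=b_f+\sum_kd_k^+$. Otherwise $g_f=(b_f+\max_kd_k)^+$.

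Let $\theta_0=\min_k\theta_k$ and $M_f=\max_k(d_k+\theta_0)^+$. Then $\max_kd_k=M_f-\theta_0$, and in both cases

$$g_f=\sum_k(\alpha_kP_{k,f}-\theta_k)^++(b_f+M_f-\theta_0)^+-(M_f-\theta_0)^+. \tag{8}$$

As functions of $f$, both $d_k^+$ and $(d_k+\theta_0)^+$ have the form

$$e_{k,f}=\alpha_k(P_{k,f}-\pi_k)^+,\qquad \pi_k\in[0,\eta].$$

*Step 3: Gaussian multipliers.* Let $S'$ be an independent copy of $S$. The difference $S_f-S'_f$ has the law of $\sigma_fN_f$, where $N_f$ is standard normal and $\sigma_f^2$ is an independent exponential of mean two. Indeed, both have characteristic function $1/(1+u^2)$. Jensen's inequality gives

$$\mathbb E\Delta_0\le\mathbb E\sup\sum_f\sigma_fN_fg_f .$$

Let $\Lambda=\max_k\sum_fP_{k,f}\sigma_f^2$. For each $k$,

$$\mathbb E\exp\Big(\sum_f\frac{P_{k,f}\sigma_f^2}{4\eta}\Big)=\prod_f\Big(1-\frac{P_{k,f}}{2\eta}\Big)^{-1}\le e^{1/\eta}.$$

Therefore $\mathbb E\Lambda\le4+4\eta\ln K\le8$. We now condition on $\sigma$.

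For each $k$, let $(N_{k,f})_f$ be a standard Gaussian vector, with any dependence across $k$. We claim that

$$\mathbb E\sup_{\alpha,\pi}\sum_{k,f}\sigma_fN_{k,f}e_{k,f}\le\sqrt{2\Lambda}\,\xi. \tag{9}$$

To see this, order the contents with $P_{k,f}>0$ by decreasing $P_{k,f}$. Let $Y_k\ge0$ be the largest partial sum of $\sigma_fN_{k,f}P_{k,f}$, including the empty sum. The multipliers $(1-\pi_k/P_{k,f})^+$ lie in $[0,1]$ and do not increase along this order. By Abel summation, the supremum in (9) is at most $\max_kY_k$.

The partial sums are distributed as samples of a Brownian motion at times at most $\eta\Lambda$. The reflection principle gives $\mathbb Ee^{uY_k}\le2e^{u^2\eta\Lambda/2}$ for $u>0$. Hence $\mathbb E\max_kY_k\le\sqrt{2\eta\Lambda\ln2K}$, which is (9).

*Step 4: comparison.* The first term of (8) is covered by (9) with $N_{k,f}=N_f$. For the other two, consider

$$X=\sum_f\sigma_fN_f(z_f-\theta_0)^+,\qquad z_f=b_f+\max_ke_{k,f},$$

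indexed by $(\alpha,\beta,\pi,\theta_0)$. The third term corresponds to $\beta=0$, and its sign does not matter by symmetry.

Since $z_f\le\sum_k(\alpha_k+\beta_k)P_{k,f}$, we have $z_f\le\eta$ and $\sum_f\sigma_f^2z_f\le\Lambda$. In particular, we may restrict $\theta_0$ to $[0,\eta]$. For two indices,

$$\big|(z_f-\theta_0)^+-(z'_f-\theta'_0)^+\big|\le|b_f-b'_f|+\Big(\sum_k(e_{k,f}-e'_{k,f})^2\Big)^{1/2}+\big(z'_f|\theta_0-\theta'_0|\big)^{1/2}.$$

The last term arises because moving $\theta_0$ to $\theta_0'$ changes $(z'_f-\theta_0)^+$ by at most $\min\{z'_f,|\theta_0-\theta'_0|\}$.

Square this inequality and sum it with weights $\sigma_f^2$. The increments of $X$ are then dominated in mean square by those of

$$\sqrt3\Big[\sum_f\sigma_fN_fb_f+\sum_{k,f}\sigma_fN_{k,f}e_{k,f}+\sqrt\Lambda\,B(\theta_0)\Big],$$

where all the normal variables and the Brownian motion $B$ are independent. By (9), each of the two sums has expected supremum at most $\sqrt{2\Lambda}\,\xi$. The Brownian term has expected supremum at most $\sqrt{\Lambda\eta}\le\sqrt{2\Lambda}\,\xi$. Applying the Sudakov–Fernique inequality and averaging over $\sigma$, we obtain

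$$\mathbb E\Delta_0\le(1+6\sqrt3)\,\xi\,\mathbb E\sqrt{2\Lambda}\le46\xi .$$

*Step 5: rounding.* By (7), some fractional matrix $x'$ with $\sum_fx'_{k,f}\le C_k$ satisfies the required inequalities with error $\Delta_0$. We round it by systematic sampling, a device also used for caching in [11].

Let $\delta=3\xi$. Independently for each $f$, discard $f$ with probability $\delta$. Otherwise, lay consecutive arcs of lengths $x'_{k,f}$ on a circle of circumference one. Choose a uniform point, and store $f$ at the BSs whose arcs contain it. Then $\mathbb Ex^0_{k,f}=(1-\delta)x'_{k,f}$ and $\mathbb Ey^0_f=(1-\delta)y'_f$.

By Bernstein's inequality, cache $k$ receives more than $C_k$ contents with probability at most $e^{-\delta^2C_k/2}$. By Hoeffding's inequality, each of the $2K$ hit ratios falls more than $\delta$ below its mean with probability at most $e^{-2\delta^2/\eta}$. These probabilities sum to at most $3K(2K)^{-9/2}<1$. So some outcome is a slot placement that loses at most $2\delta$ in every ratio. Take $\Delta=\Delta_0+6\xi$. ∎

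Next, the requested sizes are nearly exponential in every cell. Let

$$H_k(s)=\sum_fP_{k,f}\mathbf 1\{S_f>s\},\qquad D_k=\int_0^\infty|H_k(s)-e^{-s}|\,ds .$$

**Lemma 2.** *If $\xi\le1/3$, then $\mathbb E\max_kD_k\le2\xi\,(2+\ln(1/\xi))$.*

*Proof.* For any $L>0$, the identity $|z|=z+2(-z)^+$ gives

$$D_k\le\Big(\sum_fP_{k,f}S_f-1\Big)+2\int_0^L|H_k(s)-e^{-s}|\,ds+2e^{-L}.$$

The first term has moment generating function at most $e^{u^2\eta}$ for $0\le u\le1/(2\eta)$. Taking $u=\xi/\eta$ bounds its expected maximum over $k$ by $2\xi$. Hoeffding's lemma gives $\mathbb E\max_k|H_k(s)-e^{-s}|\le\xi$ for each $s$. Choose $L=\ln(1/\xi)$. ∎

The last lemma shows that the two rules of Section IV-A are extremal.

**Lemma 3.** *Let $S,c,q$ be jointly distributed, with $S$ exponential of mean one, $1\le c\le\kappa$ and $1\le q\le\psi(c)$. Put $m=\mathbb E[Sc]$, $w=\mathbb E[Sq]$ and $v=\frac12\mathbb E[S^2c^2]$. For $0<r\le\rho<1$,*

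$$\frac{(1-r)m^2+rw}{(1-r)m^2+rv}\le G_{\rm all}(\rho).$$

*If $q=c^2$, the bound improves to $G_{\rm wh}(\rho)$.*

*Proof.* We may assume $w>v$, since otherwise the ratio is at most one. In particular, $c$ is not almost surely $\kappa$. The ratio equals

$$1+\frac{w-v}{(1/r-1)m^2+v}.$$

While $w>v$, it increases with $r$ and $w$, and decreases with $m$ and $v$. Also $w\le\psi(m)$, because $\psi$ is affine and $\mathbb ES=1$.

Choose $a$ with $m_{\rm lv}(a)=m$, and let $t_a$ be the point of $[S,\kappa S]$ nearest to $a$. Then $(Sc-a)^2\ge(t_a-a)^2$. Since $Sc$ and $t_a$ have equal means, $v\ge v_{\rm lv}(a)$. This proves the first bound.

If $q=c^2$, let $c_s$ be the route factor of the threshold rule, with $s$ chosen so that $\mathbb E[Sc_s^2]=w$. As $c_s\in\{1,\kappa\}$, we have $\psi(m_{\rm th}(s))=w\le\psi(m)$, and so $m\ge m_{\rm th}(s)$. Moreover, $S(S-s)(c^2-c_s^2)\ge0$ pointwise. Taking expectations gives $v\ge v_{\rm th}(s)$, which proves the second bound. ∎

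We can now prove the lower bound on delay that matches Theorem 1.

**Theorem 2.** *Fix $\kappa>1$, $\rho\in(0,1)$ and $\varepsilon>0$. There is $\xi_0>0$ such that, in every network with $\xi\le\xi_0$, the following holds with probability at least $1-\varepsilon$ over the sizes. For every storage scheme there is one slot placement such that, in every cell $k$:*

*(a) $m_k^0\le(1+\varepsilon)m_k$;*

*(b) $T_k^0\le(G_{\rm all}(\rho)+\varepsilon)\,T_k$ for every arrival rate with $\lambda_km_k\le\rho$.*

*In particular, every scheme with all loads at most $\rho$ satisfies*

$$T\ \ge\ \frac{T^0_*}{G_{\rm all}(\rho)+\varepsilon}.$$

*For whole-content placements, $G_{\rm all}$ may be replaced by $G_{\rm wh}$.*

*Proof.* By Lemmas 1 and 2 and Markov's inequality, with probability at least $1-\varepsilon$ both $\Delta$ and $\max_kD_k$ are at most some $\delta=\delta(\xi,\varepsilon)$ that tends to zero with $\xi$. Fix such sizes. Below, $o(1)$ terms tend to zero with $\delta$, at a rate depending only on $\kappa$ and $\rho$.

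By Proposition 1, we may assume that the scheme is a split placement. Take the slot placement given by Lemma 1, and fix $k$. Since $|\sum_fP_{k,f}S_f-1|\le D_k\le\delta$, equation (3) gives

$$m_k^0\le m_k+2\kappa\delta,\qquad v_k^0\le\sum_fP_{k,f}S_fq_{k,f}+2\kappa^2\delta. \tag{10}$$

As $m_k\ge1-\delta$, this proves (a) for small $\delta$.

Draw a content $f$ with probabilities $P_{k,f}$. The quantile coupling provides an exponential variable $S$ of mean one with $\mathbb E|S-S_f|=D_k$. Define $m,w,v$ as in Lemma 3, with $c=c_{k,f}$ and $q=q_{k,f}$. Then $|m_k-m|\le\kappa\delta$ and $v_k^0\le w+3\kappa^2\delta$. By the Cauchy–Schwarz inequality,

$$v-v_k\le\kappa^2\,\mathbb E\big[S(S-S_f)^+\big]\le\kappa^2\,\mathbb E\big[S^{3/2}|S-S_f|^{1/2}\big]\le\kappa^2\sqrt{6\delta}.$$

Let $r=\lambda_km_k\le\rho$. Substituting these estimates in (2) yields

$$T_k\ge m+\frac{rv}{(1-r)m}-o(1),\qquad T_k^0\le m+\frac{rw}{(1-r)m}+o(1).$$

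Since $m\ge1$, Lemma 3 gives (b). For whole-content placements $q=c^2$, so the smaller constant applies. Averaging over the cells gives the bound on $T$. ∎

The constants depend on neither $K$, $k_2$ nor the popularities. Part (a) settles throughput: if any scheme is stable at rates $\lambda_k$, then a slot placement meets the stability condition of [1] at rates $\lambda_k/(1+\varepsilon)$.

### C. Caching by Popularity-to-Size Ratio

A *ratio placement* is a whole-content placement that fits the caches and has the form

$$x_{k,f}=\mathbf 1\{S_f\le\theta_kP_{k,f}\}.$$

The thresholds $\theta_k\ge0$ may depend on all the sizes. For positive popularities, LGC almost surely has this form when it stops at the first content that does not fit.

**Theorem 3.** *Fix $K$, $\kappa>1$, $\rho\in(0,1)$ and $\varepsilon>0$. If $\eta$ is small enough, then with probability at least $1-\varepsilon$ every ratio placement with all loads at most $\rho$ has $T\ge T^0_*/(1+\varepsilon)$.*

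*Proof.* Define

$$J_k(\theta)=\sum_fP_{k,f}S_f(S_f-2)c_{k,f}^2=2v_k-2\sum_fP_{k,f}S_fq_{k,f}.$$

It suffices to show that, with probability tending to one, $J_k(\theta)\ge-o(1)$ for all $k$ and $\theta$. Then (10) gives $m_k^0\le m_k+o(1)$ and $v_k^0\le v_k+o(1)$, and the theorem follows from (2).

For deterministic $\theta$, the factor $c_{k,f}$ is a nondecreasing function $c(S_f)$ of $S_f$ alone. Since $\mathbb E[S(S-2)]=0$,

$$\mathbb E\big[S(S-2)c(S)^2\big]=\mathbb E\big[S(S-2)\big(c(S)^2-c(2)^2\big)\big]\ge0 .$$

Thus $J_k(\theta)$ has nonnegative mean. Its variance is at most $8\kappa^4\eta$, because $\mathbb E[S^2(S-2)^2]=8$.

To treat all thresholds at once, define for $u\in[0,\infty]$

$$U_{k,j}(u)=\sum_fP_{k,f}S_f|S_f-2|\,\mathbf 1\{S_f\le uP_{j,f}\},$$

with $\infty\cdot0=0$. Its variance is at most $8\eta$. Its mean is continuous, nondecreasing and at most $4$. Given $\zeta>0$, choose for each $j$ a grid of at most $4K/\zeta+2$ points, including $0$ and $\infty$, such that $\sum_k\mathbb EU_{k,j}$ grows by at most $\zeta$ between neighboring points.

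By Chebyshev's inequality, with probability tending to one, every $U_{k,j}$ on its grid and every $J_k$ on the product grid is within $\zeta$ of its mean. Round each $\theta_j$ down to its grid. This changes $c_{k,f}$ only if some $x_{j,f}$ changes, so it changes $J_k$ by at most $3K\kappa^2\zeta$. Hence $J_k(\theta)\ge-(1+3K\kappa^2)\zeta$ for all $\theta$. Since $\zeta$ is arbitrary, the proof is complete. ∎

When $k_2=k_3$, the value $T^0_*$ is attained by caching the locally most popular contents (MPC), and [1] identifies the performance of HGC with that of LGC. For HGC with $k_2<k_3$, we claim only the bound of Theorem 2.

## V. Numerical Results

We evaluate the formulas at $k_3=20$, the value used in [1]. All numbers are large-library limits, not simulations.

**Impact of the load.** Table I lists the exact largest gains, from (4)–(6). Most of the gain at moderate load is available with whole contents. Splitting matters more near saturation.

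*Table I. Largest factor of improvement over the size-blind optimum.*

| Load bound $\rho$ | 0.2 | 0.5 | 0.8 | $\to1$ |
|---|---|---|---|---|
| Whole contents, $G_{\rm wh}$ | 2.0 | 3.5 | 5.2 | 6.5 |
| Any storage scheme, $G_{\rm all}$ | 2.1 | 4.2 | 7.2 | 10.0 |

**Impact of favoring small contents.** Let $k_2=k_3$, and let every cell have Zipf popularity with exponent $1/2$. Following [1], we take a cache ratio of $40\%$, a mean local service time of $0.05$ s, and $0.5$ requests/s per cell. MPC has miss probability $1-\sqrt{0.4}$.

LGC stores the content of rank $f$ when $S_f\le h\sqrt{F/f}$. The capacity constraint becomes $\mathbb E\min\{S,h^2/S\}=0.4$, so $h\approx0.820$. A requested content of size $S$ is missed with probability $(1-h/S)^+$. Hence LGC misses only $19.5\%$ of the requests, but $e^{-h}\approx44.0\%$ of the requested bits. Its actual moments are

$$m_k=1+19e^{-h},\qquad v_k=1+399(1+h/2)e^{-h}.$$

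*Table II. Nominal and actual performance.*

| Strategy | Delay (s) | Stability limit (requests/s) |
|---|---|---|
| MPC, nominal and actual | 0.63 | 2.5 |
| LGC, nominal | 0.35 | 4.3 |
| LGC, actual | 0.87 | 2.1 |

The nominal formula credits LGC with a $45\%$ reduction in delay relative to MPC. Its actual delay is $39\%$ higher.

## VI. Conclusion

We have determined how far the size-blind optimum of [1] can be improved by static storage, under FIFO service and independent exponential sizes. Adaptive caching and other queue disciplines are not covered. For small popularities and large caches, the following hold with high probability and up to vanishing errors:

- Size information, splitting and coding do not enlarge the stability region.
- At loads up to $\rho<1$, the largest delay gain is exactly $G_{\rm wh}(\rho)$ for whole contents and $G_{\rm all}(\rho)$ for arbitrary schemes. Both are attained by keeping large contents off the slow route.
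- For a fixed number of cells, local caching by popularity-to-size ratio gives no gain, and it can increase the delay.
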